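\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\iv}{\mathsf{iv}}
\newcommand{\join}{\mathsf{join}}
\newcommand{\ov}{\mathsf{ov}}
\newcommand{\Cat}{\mathcal C}
\newcommand{\sd}{\mathbin{\triangle}}

\title{A Classification of Cooperating Boolean Constraint Catalogues Closed under Renaming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Cohen, Jeavons, Thorstensen and \v{Z}ivn\'y introduced cooperating catalogues of global constraints, and showed that counting constraints over a bounded domain, table constraints and negative constraints form such a catalogue. We ask which other constraints cooperate, and give a complete answer for Boolean catalogues that are closed under renaming variables. Such a catalogue cooperates if and only if it can be translated in polynomial time into one new constraint type, which we call a patchwork. A patchwork is a union of cardinality constraints on subcubes with small overlaps, together with a list of exceptions.

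If the catalogue is also closed under negation, then only counting constraints and single literals remain, each with polynomially many exceptions. Finally, assuming a non-uniform, almost-everywhere form of the exponential time hypothesis, we determine which renaming-closed Boolean catalogues can be used in reified form, alongside table and counting constraints, without losing tractability when the dual of the dual has bounded treewidth.
\end{abstract}

\section{Introduction}

Constraint models are usually built from global constraints, whose relations are given by an algorithm and a short description. For constraints of bounded arity, the structures that make a problem tractable are well understood~\cite{Grohe}. For succinct constraints of unbounded arity, even a single constraint can be hard to satisfy, so the available constraints must be restricted as well.

Cohen, Jeavons, Thorstensen and \v{Z}ivn\'y~\cite{CJTZ} proposed a restriction that does not refer to any particular representation. They call a catalogue of constraints \emph{cooperating} if, for any set of its constraints, one can efficiently list the essentially different assignments of their common variables. They used this property to solve problems in which the dual of the dual of the hypergraph has bounded treewidth (bounded twDD). They also supplied one cooperating catalogue, made up of counting constraints over a bounded domain, table constraints and negative constraints.

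This leaves the extent of the notion unclear. Are those three types a small sample of the cooperating constraints, or nearly all of them? The following example shows that the answer is not easy to guess.

\begin{example}\label{ex:running}
Take one Boolean variable for each of the $n=q^2+q+1$ points of a projective plane of order $q$. Consider two constraints, each having all $n$ variables as its scope:
\begin{itemize}
\item $C_1$ requires an even number of the points on one given line to be true;
\item $C_2$ requires the true points to be collinear.
\end{itemize}
The first looks simpler, since one bit summarises any partial assignment. The second differs from every counting constraint on $2^{\Omega(\sqrt n)}$ assignments. We will see that the renamed copies of $C_2$ cooperate, while those of $C_1$ do not.
\end{example}

Earlier work on succinct constraints treats specific representations~\cite{ChenGrohe}, or gives further sufficient conditions for tractability~\cite{Thorstensen}. Bulatov and Marx~\cite{BulatovMarx} classify the fixed languages that can be combined with one global cardinality constraint. Closer to our question are the Boolean functions with few subfunctions on every set of variables. These are the nice functions of Wegener~\cite[Section~5.3]{Wegener} and the slim functions of de Colnet, Szeider and Zhang~\cite{CSZ}. When the number of subfunctions is constant, Szegedy~\cite{Szegedy} characterised them by programs over commutative monoids. Such conditions concern one function at a time, and $C_1$ satisfies all of them. Chakraborty et al.~\cite{CFGM} showed that a function with polynomially many distinct permuted copies is symmetric in all but boundedly many variables. That condition differs from cooperation too, as $C_2$ has exponentially many copies. We know of no earlier structural description of cooperating catalogues.

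We give such a description for Boolean catalogues in which a constraint may be posted on any list of distinct variables. Up to polynomial-time translation there is a \emph{largest} cooperating catalogue of this kind, the catalogue of patchworks (Theorem~\ref{thm:main}). It gives new tractable classes, such as problems of bounded twDD that combine copies of $C_2$ with Boolean counting, table and negative constraints.

We then show two senses in which the catalogue of~\cite{CJTZ} is close to complete in this setting. Under closure under negation, the only addition is a single literal, up to polynomially many exceptions (Theorem~\ref{thm:neg}). For reified constraints of bounded twDD, used alongside table and counting constraints, only counting constraints with exceptions are tractable (Theorem~\ref{thm:reif}). This last statement assumes an exponential circuit lower bound for 3-SAT. The other results are unconditional.

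Our method is to make a constraint cooperate with copies of itself in which a few variables have been permuted. If exchanging two values changes the behaviour of an assignment, then a small number of these copies can read off the whole assignment. Cooperation therefore limits how often this can happen, and expansion in the Johnson graph turns that local statement into a global structure.

\section{Global Constraints and Cooperating Catalogues}

We use the framework of~\cite{CJTZ}, with every variable ranging over $\{0,1\}$. The \emph{weight} of an assignment is its number of ones. We write $\theta_v$ for the value of $\theta$ at $v$, and $\theta\oplus\rho$ for the union of assignments of disjoint sets.

\begin{definition}[Constraints and catalogues]
A \emph{global constraint} $c$ is given by a type and a description of size $\|c\|$, which lists its scope. We identify $c$ with the set of its solutions. A \emph{catalogue} is a set of global constraints for which one polynomial-time algorithm decides, given $c$ and $x$, whether $x\in c$.

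A catalogue \emph{translates} to another if a polynomial-time algorithm maps each constraint of the first to a constraint of the second with the same scope and solutions.
\end{definition}

A \emph{table} constraint lists its solutions, and a \emph{negative} constraint lists its non-solutions. A Boolean \emph{counting} constraint depends only on the weight, so we may describe it by its set of allowed weights.

\begin{definition}[Extensions and profiles]
Let $\theta$ be an assignment of a subset $X$ of the scope of $c$. Its set of \emph{extensions} is $c[\theta]=\{\rho\mid\theta\oplus\rho\in c\}$. We call $\theta$ \emph{live} for $c$ if $c[\theta]\neq\emptyset$. The \emph{profile} of $\theta$ on constraints $c_1,\dots,c_m$ is $(c_1[\theta],\dots,c_m[\theta])$.
\end{definition}

For a finite set $S$ of constraints, let $\join(S)$ be their conjunction and let $\iv(S)$ be the intersection of their scopes.

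\begin{definition}[Cooperating catalogue~\cite{CJTZ}]
A catalogue $\Cat$ \emph{cooperates} if, given a finite $S\subseteq\Cat$, we can compute in polynomial time a set $R$ of assignments of $\iv(S)$ such that every assignment $\theta$ of $\iv(S)$ has $\join(S)[\theta]=\join(S)[\theta']$ for some $\theta'\in R$.
\end{definition}

A solver lets its user choose the variables on which a constraint is posted. We make this property explicit.

\begin{definition}[Renaming]
A catalogue $\Cat$ is \emph{closed under renaming} if, for every $c\in\Cat$ and every injective renaming of its variables, the renamed constraint belongs to $\Cat$ and can be computed in polynomial time.
\end{definition}

\begin{example}
Without this property, cooperation says little about the constraints. For every CNF formula $\varphi$, on its own set of variables, take a fresh variable $y$ and the two constraints $y\rightarrow\varphi$ and $y=1$. This catalogue cooperates. For a single constraint it is easy to find a solution, and a non-solution if there is one, and any larger set has $|\iv(S)|\leq1$. Yet instances with two constraints are NP-hard. The tractability theorem of~\cite{CJTZ} therefore needs representatives on subsets of $\iv(S)$ as well. Closure under renaming supplies them.
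\end{example}

\begin{lemma}\label{lem:reps}
Let $\Cat$ be cooperating and closed under renaming. Given $c_1,\dots,c_m\in\Cat$ and a set $X$ contained in all their scopes, we can compute in polynomial time a set $R$ of assignments of $X$ that realises the profile of every assignment which is live for all of $c_1,\dots,c_m$. If $m=1$, then $R$ realises every profile.
\end{lemma}
\begin{proof}
Let $S$ contain two copies of each $c_t$, with the variables outside $X$ replaced by fresh ones in each copy. Then $\iv(S)=X$, and $\join(S)[\theta]$ is the product of the sets $c_t[\theta]\times c_t[\theta]$. A non-empty product determines its factors. If $m=1$, then so does an empty one. \qed
\end{proof}

\begin{example}\label{ex:parity}
In Example~\ref{ex:running}, let $X$ be a set of $n-q$ variables. For each $v\in X$, take a copy of $C_1$ whose line consists of $v$ and $q$ fresh variables, and whose other points are $X-\{v\}$. All $2^{n-q}$ assignments of $X$ are live for these copies, and their profiles are distinct. Hence the copies of $C_1$ do not cooperate.
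\end{example}

\begin{lemma}\label{lem:obdd}
Let $\Cat$ be cooperating and closed under renaming. Given $c,d\in\Cat$ with the same scope and a partial assignment $\theta$, we can in polynomial time decide whether $c[\theta]=d[\theta]$, and count the solutions of $c$ of any given weight that extend $\theta$.
\end{lemma}
\begin{proof}
Order the scope $V$. For each prefix $X$, apply Lemma~\ref{lem:reps} to $c$ on $X$ and on $V-X$, obtaining $R$ and $R'$. Two assignments of $X$ have the same extensions exactly when they have the same extensions in $R'$. We can therefore build an ordered binary decision diagram for $c$, with one node for each set $c[\eta]$, $\eta\in R$, at each prefix. Do the same for $d$. Restriction and equivalence testing take polynomial time on such diagrams~\cite{Bryant}, and dynamic programming counts the accepting paths of each weight. \qed
\end{proof}

We will often use the following standard fact. If we can decide in polynomial time whether a partial assignment extends to a member of a set, then backtracking lists that set with polynomial delay.

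\begin{definition}[twDD~\cite{CJTZ}]
A \emph{cell} of a hypergraph is a maximal set of vertices that lie in the same hyperedges. The \emph{twDD} of the hypergraph is the treewidth obtained after merging each cell into one vertex. The twDD of an instance is that of the hypergraph of its scopes.
\end{definition}

In our setting the tractability theorem of~\cite{CJTZ} takes the following form.

\begin{proposition}[\cite{CJTZ}]\label{prop:twdd}
Instances of bounded twDD over a cooperating catalogue that is closed under renaming can be solved in polynomial time.
\end{proposition}
\begin{proof}
For each cell $X$, apply Lemma~\ref{lem:reps} to the constraints whose scopes contain $X$, obtaining $R_X$. In any solution we can replace the values on $X$ by a member of $R_X$, one cell after another. So we may treat $X$ as one variable with domain $R_X$. The resulting instance has bounded treewidth, and is solvable in polynomial time~\cite{Freuder}. \qed
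\end{proof}

\section{Patchwork Constraints}

Our basic objects are obtained by fixing some variables and prescribing the number of ones among the others.

\begin{definition}[Slice]
A \emph{slice} on $V$ is a non-empty set $P$ consisting of all assignments of $V$ that have a given weight and extend a given partial assignment. Its \emph{free set} $A_P$ is the set of variables that are not constant on $P$. Its \emph{frame} is the common restriction of its points to $V-A_P$. Each point has $k_P$ ones and $l_P$ zeros on $A_P$, so $|P|=\binom{k_P+l_P}{k_P}$.
\end{definition}

A non-empty intersection of slices is a slice. If $Q\subseteq P$ are slices, then $A_Q\subseteq A_P$, $k_Q\leq k_P$ and $l_Q\leq l_P$. A partial assignment extends to a point of $P$ exactly when it agrees with the frame and has at most $k_P$ ones and $l_P$ zeros on $A_P$.

\begin{definition}[Overlap]
The \emph{overlap} $\ov(P,Q)$ of two slices is the maximum of $\binom{u+z}{u}$ over all integers $u,z\geq0$ with
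\[
u\leq\min(k_P,k_Q),\qquad z\leq\min(l_P,l_Q),\qquad u+z\leq|A_P\cap A_Q|.
\]
\end{definition}

The overlap measures how many assignments of one weight, on some set of common free variables, extend to both slices. We have $|P\cap Q|\leq\ov(P,Q)$, but disjoint slices may also have a large overlap.

\begin{definition}[Patchwork]
A \emph{patchwork} is described by a scope $V$, a list of slices on $V$, a list $E$ of assignments of $V$ called \emph{exceptions}, and an integer $W\geq1$ written in unary. Any two listed slices with different frames must have overlap at most $W$. The set of solutions is the symmetric difference $U\sd E$, where $U$ is the union of the listed slices.
\end{definition}

\begin{example}\label{ex:patch}
A slice with one point has overlap $1$ with every slice. A counting constraint is a union of slices that have the empty frame or only one point, so it is a patchwork with $W=1$. Table and negative constraints are constant constraints with exceptions. A literal $v=\beta$, regarded as a constraint on a larger scope, is also a patchwork with $W=1$.

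For $C_2$ in Example~\ref{ex:running}, take the slices of all weights that are zero outside a line. Two lines share just one point, so again we can take $W=1$.
\end{example}

\begin{lemma}\label{lem:union}
Let $U$ be the union of a list of slices, any two of which share at most $W$ points. Let $Z$ be a set for which we can test membership, and compute $|Z\cap P|$ for each listed $P$, in polynomial time. Then we can compute $|Z\cap U|$ in time polynomial in the input and $W$.
\end{lemma}
\begin{proof}
List the points that lie in more than one slice. Start from $\sum_P|Z\cap P|$, and subtract $\mu-1$ for each such point of $Z$ that lies in $\mu$ slices. \qed
\end{proof}

Choosing one slice from each of many patchworks could give exponentially many intersections. The next proof shows that only polynomially many of the large ones occur.

\begin{theorem}\label{thm:coop}
The patchworks form a cooperating catalogue.
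\end{theorem}
\begin{proof}
Let $S=\{c_1,\dots,c_m\}$ be a set of patchworks of total size at most $N$, where $N\geq2$, and let $X=\iv(S)$. We deal with each weight $s$ separately. Let $Q_0$ be the slice of all assignments of $X$ of weight $s$.

The \emph{trace} of a listed slice $P$ is the set of points of $Q_0$ that extend to $P$. If the trace is non-empty, then it consists of all points of $Q_0$ that agree with the frame of $P$. It is then a slice, whose free set and parameters $k,l$ are no larger than those of $P$. Let $\mathcal F_t$ be the set of non-empty traces of the slices of $c_t$. Distinct members of $\mathcal F_t$ come from different frames, so they have overlap at most $N$.

Call $\theta\in Q_0$ \emph{special} if it is the restriction of an exception, or lies in two members of the same $\mathcal F_t$. There are at most $N+N^3$ special points, and we can list them. If $\theta$ is not special and lies in no member of $\mathcal F_t$, then $c_t[\theta]=\emptyset$. If it is not special and lies in one member, then that member determines $c_t[\theta]$, since all points in the trace of $P$ have the same extensions to $P$.

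Call a slice \emph{large} if it has more than $N^4$ points. Put $\mathcal Q_0=\{Q_0\}$. For $t\geq1$, let $\mathcal Q_t$ be the set of non-empty intersections $Q\cap P$, where $Q\in\mathcal Q_{t-1}$ is large and $P\in\mathcal F_t$. We claim that $\mathcal Q_t$ has at most $N^2(N^5+1)$ large members.

To prove the claim, fix $k,l$ with $\binom{k+l}{k}>N^4$, and consider the $Q\in\mathcal Q_t$ with $k_Q=k$ and $l_Q=l$. By the symmetry between $0$ and $1$, assume $k\leq l$. Call a trace $P$ \emph{wide} if $k_P\geq k$ and $l_P\geq l$. Call a set of at most $k$ variables \emph{ambiguous} if it lies in the free sets of two distinct wide members of the same $\mathcal F_r$.

Consider such a pair $P,P'$, and let $a=|A_P\cap A_{P'}|$. Since their overlap is at most $N$, we have $a<k+l$. Put $u=\min(k,\lfloor a/2\rfloor)$. Then $a-u\leq l$, so $\binom au\leq\ov(P,P')\leq N$. Also $\binom ai\leq\binom au$ for all $i\leq k$. The pair thus accounts for at most $(k+1)N\leq N^2$ ambiguous sets, and there are at most $N^4$ ambiguous sets altogether.

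Now $A_Q$ has more than $N^4$ subsets of size $k$, so one of them is not ambiguous. Inside it choose a minimal set $K$ that is not ambiguous. Either $K$ is empty, or it is an ambiguous set with one variable added, so there are at most $N^5+1$ possibilities for $K$. Moreover, $K$ determines $Q$. Indeed, $Q=P_1\cap\dots\cap P_t$ with $P_r\in\mathcal F_r$, and $P_r$ is the only wide member of $\mathcal F_r$ whose free set contains $K$. Summing over $k$ and $l$ proves the claim.

It follows that all the sets $\mathcal Q_t$ can be computed in polynomial time. We output
\begin{itemize}
\item every special point;
\item every point of each member of $\mathcal Q_0,\dots,\mathcal Q_m$ that is not large;
\item one non-special point of each large member of $\mathcal Q_m$;
\item for each $t$, one non-special point of $Q_0-\bigcup\mathcal F_t$, if there is one.
\end{itemize}
The last kind can be found by backtracking, using Lemma~\ref{lem:union}.

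Let $\theta\in Q_0$ be non-special. If it lies outside some $\bigcup\mathcal F_t$, then it has no extension to $\join(S)$, and neither does the output of the last kind. Otherwise, either $\theta$ is an output of the second kind, or it lies in a large member of $\mathcal Q_m$. In that case it has the same profile as an output of the third kind, and hence the same extensions to $\join(S)$. \qed
\end{proof}

\section{Polynomial-time Translations}\label{sec:nec}

We now show that no other constraints cooperate. For a permutation $\sigma$ of the scope of $c$, let $c^\sigma=\{x\mid x\circ\sigma\in c\}$, and call this a \emph{permuted copy} of $c$. When $\sigma$ exchanges $i$ and $j$, we write $c^{ij}$ for $c^\sigma$ and $x^{ij}$ for $x\circ\sigma$. Two points of a slice are \emph{neighbours} if they differ in exactly two variables. This makes the slice a Johnson graph.

The first two lemmas do not involve cooperation.

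\begin{lemma}\label{lem:iso}
Suppose the points of a slice $P$ are coloured, and at most $e$ edges join points of different colours. Then all but at most $e$ points have the same colour.
\end{lemma}
\begin{proof}
We may assume $a=|A_P|\geq2$. The Johnson graph is connected, and its least positive Laplacian eigenvalue is $a$~\cite{BH}. Hence at least $a|Z|(|P|-|Z|)/|P|$ edges leave any set $Z\subseteq P$. Summing over the colour classes gives $2e\geq a(|P|-M)$, where $M$ is the size of the largest class. \qed
\end{proof}

For distinct $i,j\in B$, let $\Sigma(i,j,B)$ be the set of permutations that fix every variable other than $i$, $j$ and at most one further member of $B$. It has at most $6|B|$ elements.

\begin{lemma}\label{lem:read}
Let $i,j\in B\subseteq X$, where $X$ is a subset of the scope of a constraint $c$. Let $\theta,\theta'$ be assignments of $X$ with $\theta_i=\theta'_i=0$, $\theta_j=\theta'_j=1$ and $c[\theta]\neq c[\theta^{ij}]$. If they have the same profile on the copies $c^\sigma$, $\sigma\in\Sigma(i,j,B)$, then they agree on $B$.
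\end{lemma}
\begin{proof}
For these permutations, $c^\sigma[\theta]=c[\theta\circ\sigma]$. In particular $c[\theta']\neq c[\theta'^{\,ij}]$, so the assumptions are symmetric in $\theta$ and $\theta'$. Suppose that $\theta_h=0$ and $\theta'_h=1$ for some $h\in B$. Let $f(\alpha)$ be the set of extensions of $\theta$ after its values on $(i,j,h)$ are replaced by $\alpha$, and define $f'$ from $\theta'$ in the same way. Applying the six permutations of $\{i,j,h\}$ to the pair $(010,011)$ shows that $f(\alpha)=f'(\alpha')$ whenever $\alpha$ has weight one, $\alpha'$ has weight two, and $\alpha\leq\alpha'$ coordinatewise. Hence
\[
f(010)=f'(011)=f(001)=f'(101)=f(100),
\]
which contradicts $c[\theta]\neq c[\theta^{ij}]$. \qed
\end{proof}

For the next four lemmas, fix a cooperating catalogue that is closed under renaming, and a constraint $c$ in it with scope $V$ of size $n\geq2$. Let $w\geq1$ be a polynomial in $\|c\|$ that bounds $|R|$ in Lemma~\ref{lem:reps} for every list of at most $6n^3$ permuted copies of $c$. Put
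\[
p=n^6w,\qquad W=11n^9p.
\]
Cooperation only bounds the number of profiles among assignments that are live for \emph{every} copy in a list. In each argument we must therefore choose copies for which the relevant assignments stay live.

\begin{definition}[Stable and interior points]
Let $B\subseteq X\subseteq V$. An assignment $\theta$ of $X$ is \emph{$B$-stable} if $\theta$ and all $\theta^{ij}$ with $i,j\in B$ are live for $c$. A point of a slice $P$ on $V$ is \emph{interior} to $P$ if it and all its neighbours in $P$ belong to $c$.
\end{definition}

\begin{lemma}\label{lem:boundary}
Among the $B$-stable assignments $\theta$ of $X$ with a given restriction to $X-B$, at most $n^2w$ have $c[\theta]\neq c[\theta^{ij}]$ for some $i,j\in B$.
\end{lemma}
\begin{proof}
Fix the ordered pair $(i,j)$, with $\theta_i=0$ and $\theta_j=1$. Any rearrangement of three Boolean values can be made by at most one exchange. So a $B$-stable assignment is live for all $c^\sigma$ with $\sigma\in\Sigma(i,j,B)$. These assignments have at most $w$ profiles, and by Lemma~\ref{lem:read} those being counted have distinct profiles. \qed
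\end{proof}

It follows that a slice either has very few interior points, or lies almost entirely within $c$.

\begin{lemma}\label{lem:gap}
If a slice $P$ on $V$ has more than $p$ interior points, then $|P-c|\leq p$.
\end{lemma}
\begin{proof}
Suppose an interior point $x$ has a neighbour that is not interior. That neighbour belongs to $c$, so it has a neighbour $y\notin c$. Since $x$ is interior, $y$ differs from $x$ in four variables. Thus $y=(x^{ij})^{gh}$ for distinct $i,j,g,h\in A_P$ with $x_g=0$ and $x_h=1$.

Put $X=V-\{g,h\}$, $B=A_P-\{g,h\}$ and $\theta=x|_X$. Then $\theta$ is $B$-stable, and its restriction to $X-B$ is the frame of $P$. We have $c[\theta]\neq c[\theta^{ij}]$, because $x^{gh}\in c$ and $y\notin c$. Summing Lemma~\ref{lem:boundary} over $(g,h)$ shows that there are at most $n^4w$ such points $x$.

So at most $n^6w=p$ edges join an interior point to a non-interior point. By Lemma~\ref{lem:iso}, all but at most $p$ points of $P$ are interior. \qed
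\end{proof}

Next we find the slices to which this lemma will be applied.

\begin{lemma}\label{lem:cover}
We can compute in polynomial time a list of slices such that every solution of $c$ is interior to one of them.
\end{lemma}
\begin{proof}
If $c$ has at most one solution, then we find it by Lemma~\ref{lem:obdd} and list it as a slice with one point. Otherwise, order $V$. For $x\in c$, let $X$ be the longest prefix for which $\theta=x|_X$ has at least two extensions, and let $j$ be the next variable. Then $\rho=x|_{V-X}$ is the only member of $c[\theta]$ with value $x_j$ at $j$. In particular, $j$ takes both values in $c[\theta]$.

Fix $X$ and $j$, and let $\Theta$ be the set of assignments $\theta$ of $X$ for which $j$ takes both values in $c[\theta]$. Let $\theta\in\Theta$ and $i\in X$, and let $d$ be a permuted copy of $c$ with $d[\theta]=c[\theta]$. We make two observations.
\begin{itemize}
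\item[(a)] The assignment $\theta$ is live for $d^{ij}$. Indeed, some $\rho\in d[\theta]$ has $\rho_j=\theta_i$, and exchanging $i$ and $j$ fixes $\theta\oplus\rho$.
\item[(b)] If $\theta'$ has the same profile as $\theta$ on $d$ and $d^{ij}$, and $\theta'_i\neq\theta_i$, then $d^{ij}[\theta]=c[\theta]$. Indeed, for any assignment $\rho$ of $V-X$, some $\eta\in\{\theta,\theta'\}$ has $\eta_i=\rho_j$, and then $\rho\in d^{ij}[\eta]$ if and only if $\rho\in d[\eta]$.
\end{itemize}

For $\theta\in\Theta$, put $A_0=X$ and $L_0=T_0=\{c\}$. For $t=1,2,3$, define
\begin{align*}
T_t&=T_{t-1}\cup\{d^{ij}\mid d\in L_{t-1},\ i\in A_{t-1}\},\\
A_t&=\{i\in A_{t-1}\mid d^{ij}[\theta]=c[\theta]\text{ for all }d\in L_{t-1}\},\\
L_t&=\{d^{ij}\mid d\in L_{t-1},\ i\in A_t\}.
\end{align*}
By Lemma~\ref{lem:obdd}, these sets can be computed from $\theta$. Every $d\in L_t$ has $d[\theta]=c[\theta]$, so by (a) $\theta$ is live for all members of $T_3$. Also $|T_3|\leq6n^3$.

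The list $T_1$ does not depend on $\theta$, and the profile of $\theta$ on $T_t$ determines $A_t$, $L_t$ and the next list. Apply Lemma~\ref{lem:reps} to $T_1$. Apply it again to the list $T_2$ of each representative in $\Theta$ so obtained, and a third time to the list $T_3$ of each of the new representatives in $\Theta$. This gives at most $w^3$ assignments. For each $\theta\in\Theta$, one of them, say $\theta'$, has the same sets $T_t,A_t,L_t$ as $\theta$ and the same profile on $T_3$.

If $\theta_i\neq\theta'_i$, then (b) puts $i$ in $A_1$, $A_2$ and $A_3$ in turn. Hence $\theta$ and $\theta'$ agree outside $A_3$. Furthermore, for distinct $i,h\in A_3$, the copy
\[
c^{ih}=((c^{ij})^{hj})^{ij}
\]
belongs to $L_3$, so $c[\theta^{ih}]=c[\theta]$.

Return to the solution $x=\theta\oplus\rho$. It is interior to the slice of all assignments that have the weight of $x$ and agree with $\theta'\oplus\rho$ outside $A_3$. We can compute $\rho$ from $\theta'$ and $x_j$, since $c[\theta']=c[\theta]$. It therefore suffices to list these slices for all choices of $X$, $\theta'$, $x_j$ and the weight. \qed
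\end{proof}

It remains to control the overlaps. For a slice $P$ and a variable $h\notin A_P$, let $P+h$ be the slice of the same weight obtained by deleting $h$ from the frame.

\begin{definition}[Full and maximal slices]
A slice $P$ on $V$ is \emph{full} if $|P|>p$ and $|P-c|\leq p$. It is \emph{maximal} if it is full and no $P+h$ is full.
\end{definition}

\begin{lemma}\label{lem:overlap}
Maximal slices with different frames have overlap at most $W$.
\end{lemma}
\begin{proof}
Let the slices be $P$ and $Q$. After exchanging their names if necessary, there is a variable $h$ that $P$ fixes to a value $\beta$, and that $Q$ either leaves free or fixes to $1-\beta$. Suppose the overlap is attained at $u,z$, and $\binom{u+z}{u}>W$. Then $u,z\geq4$, since $W\geq n^3$. We will show that $P+h$ is full.

Let $X$ consist of $h$ and $u+z-3$ variables of $A_P\cap A_Q$. For $s\in\{u-2,u-1,u\}$, let $Y_s$ be the slice of all assignments of $X$ of weight $s$. Lowering either $u$ or $z$ by one divides $\binom{u+z}{u}$ by at most $n$. So the number of points of $Y_s$ with value $\beta$ at $h$ is
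\begin{equation}\label{eq:many}
\binom{u+z-3}{s-\beta}>\frac{W}{n^3}=11n^6p.
\end{equation}

Every $\theta\in Y_s$ has at most $u$ ones and at most $z$ zeros. It therefore extends to $P$ if $\theta_h=\beta$, and to $Q$ otherwise. Both slices are full, so at most $2p$ points of $Y_s$ are not live, and at most $2n^2p$ are not $X$-stable.

Colour each $\theta\in Y_s$ by $c[\theta]$. By Lemma~\ref{lem:boundary}, at most $2n^2p+n^2w\leq3n^2p$ points have a neighbour of another colour. By Lemma~\ref{lem:iso}, all but at most $3n^4p$ points of $Y_s$ share one colour. Call these points \emph{good}, and the others \emph{bad}.

By~\eqref{eq:many}, some good $\theta^*\in Y_s$ has $\theta^*_h=\beta$ and is not the restriction of a point of $P-c$. Every point of $P+h$ that extends $\theta^*$ lies in $P$, and hence in $c$. Now all points of $Y_s$ have the same non-empty set of extensions to $P+h$, and all good points of $Y_s$ have the same extensions to $c$. Consequently, every point of $P+h$ whose restriction to $X$ is good belongs to $c$.

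The three slices $Y_s$ contain at most $9n^4p$ bad points, and at most $9n^6p$ assignments are within Hamming distance two of these. By~\eqref{eq:many}, more than $p$ points of $Y_{u-1}$ remain. Extend each of them to a point of $P+h$. Moving to a neighbour changes the restriction to $X$ in at most two variables, and changes its weight by at most one, so the restriction stays good. These points are therefore interior to $P+h$. By Lemma~\ref{lem:gap}, $P+h$ is full, contradicting the maximality of $P$. \qed
\end{proof}

We can now prove the classification.

\begin{theorem}\label{thm:main}
A Boolean catalogue that is closed under renaming cooperates if and only if it translates to the catalogue of patchworks.
\end{theorem}
\begin{proof}
A catalogue that translates to patchworks cooperates by Theorem~\ref{thm:coop}.

Conversely, let $c$ belong to a cooperating catalogue that is closed under renaming. If its arity is less than two, write it as a table. Otherwise, compute the list of Lemma~\ref{lem:cover}, and let $T$ be its length. Using Lemma~\ref{lem:obdd}, discard the slices that are not full, and enlarge each remaining slice, one variable at a time, until it is maximal. Remove duplicates, and let $U$ be the union of the resulting slices. By Lemma~\ref{lem:overlap}, they satisfy the overlap condition with the bound $W$, which is polynomial in $\|c\|$.

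Since these slices are full, $|U-c|\leq Tp$. Every point of $c-U$ is interior to a discarded slice. By Lemma~\ref{lem:gap}, each discarded slice has at most $p$ interior points, so $|c-U|\leq Tp$. Thus $E=c\sd U$ has polynomial size.

Distinct slices with the same frame are disjoint, and the other pairs share at most $W$ points. By Lemmas~\ref{lem:obdd} and~\ref{lem:union}, we can count the points of $c$, of $U$ and of $c\cap U$ that extend any partial assignment. So we can list $E$ by backtracking, which completes the description of $c$ as a patchwork. \qed
\end{proof}

Cooperation is a joint property of a set of constraints, so there is no evident reason for two cooperating catalogues to cooperate with each other. Theorem~\ref{thm:main} shows that they do, since both translate to patchworks.

\begin{corollary}
Let $\Cat_1$ and $\Cat_2$ be cooperating Boolean catalogues that are closed under renaming. Their union, with each constraint labelled by its catalogue, also cooperates.
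\end{corollary}

We can now finish Example~\ref{ex:running}. The constraint $C_2$ is a patchwork by Example~\ref{ex:patch}. By Theorem~\ref{thm:coop} and Proposition~\ref{prop:twdd}, problems of bounded twDD that combine any number of copies of $C_2$ with Boolean counting, table and negative constraints are tractable. In contrast, Example~\ref{ex:parity} shows that $C_1$ has no patchwork description of polynomial size.

\section{Negated and Reified Constraints}

The catalogue given in~\cite{CJTZ} is \emph{closed under negation}: the complement of each constraint is in the catalogue, and in the Boolean case it can be computed in polynomial time. Requiring this property removes almost all the new examples. By a constraint $g$ \emph{with exceptions} we mean $g\sd E$, described by $g$ and an explicit list $E$.

\begin{theorem}\label{thm:neg}
A Boolean catalogue that is closed under renaming and negation cooperates if and only if it translates to counting constraints with exceptions and literals with exceptions.
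\end{theorem}
\begin{proof}
Both kinds of constraint are patchworks by Example~\ref{ex:patch}, which gives one direction.

For the other, let $c$ have arity $n$. By Theorem~\ref{thm:main}, $c$ and its complement $\bar c$ have patchwork descriptions whose total size $N$ is polynomial in $\|c\|$. Call a number \emph{small} if it is bounded by a fixed polynomial in $N$, and call two sets \emph{close} if their symmetric difference has small size. It suffices to show that $c$ is close to a counting constraint or a literal. Lemma~\ref{lem:obdd} then lets us find the nearest such constraint and list the exceptions. We may assume that $2^n$ exceeds a sufficiently large fixed power of $N$, as otherwise there is nothing to prove.

Call a slice \emph{huge} if it has at least $2^n/(4N)$ points. Suppose one of the two descriptions lists a huge slice $M$. Then $M$ fixes at most $\log_2(4N)$ variables. Also $k_M,l_M\geq n/4$, since otherwise $|M|\leq2^{0.82n}$.

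Let $P$ be a slice of the same description with a different frame. Its points have at least $|P|/(4N)$ distinct restrictions to $A_P\cap A_M$. So there are $u\leq k_P$ and $z\leq l_P$ with $u+z=|A_P\cap A_M|$ and
\[
|P|\leq4N(n+1)\binom{u+z}{u}.
\]
Put $u'=\lfloor u/4\rfloor$ and $z'=\lfloor z/4\rfloor$. Then $\binom{u'+z'}{u'}\leq\ov(P,M)\leq N$. The standard estimate $2^{aH(b/a)}/(a+1)\leq\binom ab\leq2^{aH(b/a)}$, where $H$ is binary entropy, gives
\[
\binom{u+z}{u}\leq n^6\binom{4u'+4z'}{4u'}\leq n^6(n+1)^4N^4.
\]
Hence $|P|$ is small. It follows that a patchwork in our pair with a huge slice is close to $B\cap g$, where $B$ is the subcube given by the frame of that slice and $g$ is a counting constraint.

The slices of the two descriptions cover all but at most $N$ assignments, so one of them is huge. Counting constraints and literals are closed under negation, so we may assume it belongs to $c$. Then $c$ is close to some $B\cap g$. If $B$ fixes no variable, we are done.

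Otherwise, $B$ fixes some $v$ to $\beta$. Then $\bar c$ contains all but a small number of the assignments with $v=1-\beta$. It therefore has a huge slice too, and is close to some $B'\cap g'$. The subcube $B'$ contains more than half of the assignments with $v=1-\beta$. So either it fixes nothing, and $\bar c$ is close to $g'$, or it fixes only $v=1-\beta$, and $\bar c$ is close to that literal. \qed
\end{proof}

So far we have classified a sufficient condition for tractability. If the truth value of a constraint can be used elsewhere in the instance, then we can classify tractability itself.

\begin{definition}[Reified instance]
A \emph{reified instance} over $\Cat$ consists of table constraints and of constraints $b\leftrightarrow c$. Here $c$ is a counting constraint or a member of $\Cat$, and the \emph{control variable} $b$ is not in the scope of $c$. The hypergraph of the instance consists of the scopes of all its constraints, together with a hyperedge $\{b\}$ for each control variable.
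\end{definition}

The extra hyperedges ensure that a control variable is never merged with other variables.

An arbitrary catalogue may contain difficult constraints only at rare sizes, with no efficient way to find them. We therefore use the following non-uniform, almost-everywhere strengthening of the exponential time hypothesis~\cite{IP}.

\begin{quote}
\textbf{Hypothesis H.} There is a $\delta>0$ such that, for all sufficiently large $r$, every circuit deciding satisfiability of 3-CNF formulas on $r$ variables has size at least $2^{\delta r}$.
\end{quote}

\begin{theorem}\label{thm:reif}
Let $\Cat$ be a Boolean catalogue that is closed under renaming.
\begin{enumerate}
\item If $\Cat$ translates to counting constraints with exceptions, then reified instances over $\Cat$ of bounded twDD can be solved in polynomial time.
\item Otherwise, assuming Hypothesis H, reified instances over $\Cat$ of twDD at most $3$ cannot be solved in polynomial time.
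\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, write each table and each reified constraint $c$ as a counting constraint with exceptions. A control variable forms a cell by itself, and we keep both its values. For any other cell $X$, keep the restrictions to $X$ of the exceptions of all constraints containing $X$. Also keep one further assignment of each weight, where there is one. An assignment that was not kept can be replaced by the further assignment of its weight without changing the truth value of any constraint. We finish as in Proposition~\ref{prop:twdd}.

For the second part, suppose reified instances of twDD at most $3$ can be solved in polynomial time. Let $c\in\Cat$ have scope $V$ of size $n$. Let $g$ be a counting constraint that agrees with $c$ on at least half the assignments of each weight, and put $D=|c\sd g|$. We first show that $D$ is polynomially bounded, so we may assume $D>n^2$.

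By Lemma~\ref{lem:iso}, applied to each weight, at least $D$ edges join a solution of $c$ to a non-solution. So for some $i,j$ the set
\[
Z=\{x\in c\mid x_i=0,\ x_j=1,\ x^{ij}\notin c\}
\]
has at least $D/n^2$ elements. Let $\phi(x)\in\mathrm{GF}(2)^m$ record the truth values at $x$ of the $m\leq6n$ copies $c^\sigma$, $\sigma\in\Sigma(i,j,V)$. By Lemma~\ref{lem:read}, $\phi$ is injective on $Z$.

Let $r$ be the largest integer with $4^r<|Z|$. We use a standard hashing argument. A uniformly random affine map $\mathrm{GF}(2)^m\to\mathrm{GF}(2)^r$ has pairwise independent values. By Chebyshev's inequality, the image of $\phi(Z)$ misses any given vector with probability at most $2^r/|Z|<2^{-r}$. Hence $\lambda\circ\phi$ is onto $\mathrm{GF}(2)^r$ for some affine map $\lambda$.

Given a 3-CNF formula $\psi$ on $r$ variables, we build an instance expressing $\psi(\lambda(\phi(x)))$. For each occurrence of a literal, introduce $m$ fresh control variables with the constraints $b_\sigma\leftrightarrow c^\sigma$. Compute the required coordinate of $\lambda$ from them by a chain of tables of arity at most three, using fresh variables. Express each clause by a table on the outputs of its chains. The instance has a solution exactly when $\psi$ does.

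The variables of $V$ lie in one cell. Deleting them leaves, for each clause, a tree of hyperedges of size at most three, which has treewidth at most two. So the instance has twDD at most $3$. With $c$, $i$, $j$ and $\lambda$ hard-wired, we obtain a circuit for 3-SAT on $r\leq n$ variables whose size is polynomial in $\|c\|$. Hypothesis H gives $r=O(\log\|c\|)$. Hence $D\leq n^24^{r+1}$ is polynomially bounded.

It remains to compute $g$ and the exceptions. We can decide whether a partial assignment extends to a solution of $c$ of a given weight, and likewise to a non-solution. To do so, use one table for the partial assignment, reify $c$ and a counting constraint on $V$, and fix the two control variables. This instance has at most four cells, and so has twDD at most $3$. For each weight, list the solutions and the non-solutions alternately, with polynomial delay. The shorter list ends after at most $D$ items. It determines the value of $g$ and the exceptions at that weight. \qed
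\end{proof}

\section{Summary and Future Work}

We have determined all cooperating Boolean catalogues that are closed under renaming. Although cooperation is defined without reference to a representation, in this setting it is equivalent to having one particular representation, as patchworks, computable in polynomial time. Patchworks go beyond the examples of~\cite{CJTZ}. Under negation the additions reduce to single literals, up to exceptions. Under reification, assuming Hypothesis H, only counting constraints with exceptions remain tractable at bounded twDD.

The next question is what happens over larger domains, where the answer must allow more. For example, one can apply a table or negative constraint to the pattern of variables that take the value $0$. Over three values these constraints cooperate and are closed under negation, but one listed pattern may stand for exponentially many assignments. A classification would have to allow exceptions over each quotient of the domain.

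It also remains open which catalogues are tractable at bounded twDD without reification. Cooperation is not necessary there, since copies of $C_1$ alone can be solved by Gaussian elimination on any hypergraph.

\begin{thebibliography}{99}

\bibitem{BH}
Brouwer, A.E., Haemers, W.H.: Spectra of Graphs. Springer (2012)

\bibitem{Bryant}
Bryant, R.E.: Graph-based algorithms for Boolean function manipulation. IEEE Trans. Computers 35(8), 677--691 (1986)

\bibitem{BulatovMarx}
Bulatov, A.A., Marx, D.: The complexity of global cardinality constraints. Logical Methods in Computer Science 6(4) (2010)

\bibitem{CFGM}
Chakraborty, S., Fischer, E., Garc\'{\i}a-Soriano, D., Matsliah, A.: Junto-symmetric functions, hypergraph isomorphism and crunching. In: Proc. CCC (2012)

\bibitem{ChenGrohe}
Chen, H., Grohe, M.: Constraint satisfaction with succinctly specified relations. J. Comput. Syst. Sci. 76(8), 847--860 (2010)

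\bibitem{CJTZ}
Cohen, D.A., Jeavons, P.G., Thorstensen, E., \v{Z}ivn\'y, S.: Tractable combinations of global constraints. In: Proc. CP. LNCS, vol. 8124, pp. 230--246 (2013). arXiv:1307.2867

\bibitem{CSZ}
de Colnet, A., Szeider, S., Zhang, T.: Compilation and fast model counting beyond CNF. In: Proc. IJCAI (2024). arXiv:2502.00434

\bibitem{Freuder}
Freuder, E.C.: Complexity of $k$-tree structured constraint satisfaction problems. In: Proc. AAAI, pp. 4--9 (1990)

\bibitem{Grohe}
Grohe, M.: The complexity of homomorphism and constraint satisfaction problems seen from the other side. J. ACM 54(1) (2007)

\bibitem{IP}
Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. 62(2), 367--375 (2001)

\bibitem{Szegedy}
Szegedy, M.: Functions with bounded symmetric communication complexity, programs over commutative monoids, and ACC. J. Comput. Syst. Sci. 47(3), 405--423 (1993)

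\bibitem{Thorstensen}
Thorstensen, E.: Structural decompositions for problems with global constraints. Constraints 21(2) (2016). arXiv:1502.02467

\bibitem{Wegener}
Wegener, I.: Branching Programs and Binary Decision Diagrams. SIAM (2000)

\end{thebibliography}

\end{document}
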